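# Linear Optimal Transport with a Sampled Reference Preserves Clusters in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear optimal transport (LOT) compares $N$ discrete distributions by solving $N$ transport problems against a common reference. In practice the reference is often a random sample of the same size as the data. Existing stability theorems concern references with a density, and in high dimension such a sample is far from its density. In this work, we prove that the sampled embedding is nevertheless Hölder stable. For any two clouds of $m$ points in the unit ball of $\mathbb R^d$ and a reference of $m$ independent Gaussian points, the LOT distance is at least $W_2$, and its root mean square is at most $C(\log m)^{5/16}W_1^{1/8}$. The constant is universal and there is no additive error. The main step shows that, for an arbitrary target cloud, all nearly optimal matchings to a Gaussian sample are close to each other. It follows that spectral clustering recovers connected, separated clusters of distributions from $O(N\log N)$ transport problems, under conditions that do not involve the dimension.

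## 1. Introduction and Related Works

Documents, images and point sets are often stored as discrete distributions. Wang, Qiao and Fan [1] found that spectral clustering with Wasserstein distances groups such data better than barycenter methods. Their fastest algorithm, DDSC$_{\rm LOT}$, uses linear optimal transport [2]. It draws one Gaussian point cloud, matches every distribution to it, and takes Euclidean distances between the matched lists. The theorems of [1] concern their Sinkhorn variant. They leave open the question on which DDSC$_{\rm LOT}$ depends: **does a random finite reference keep close distributions close?**

For a reference with a density, the corresponding question is well understood. Dimension-independent Hölder exponents were obtained in [3, 4]. For bounded targets the exponent is now $1/4$ in $W_1$ (due to Mérigot, see [5]) and $1/3$ in $W_2$ [6], with extensions to log-concave references [7, 8]. Three obstacles separate these results from the algorithm.

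- **Discontinuity.** A finite reference selects an ordering of each cloud. No such selection is continuous when $d\ge2$ [9], so any bound must use the randomness of the reference.
- **Discretization error.** Finite-sample analyses such as [10] pass through the continuous embedding and leave an additive error. An $m$-point Gaussian sample is at Wasserstein distance of order $\sqrt d$ from its law unless $m$ is exponential in $d$. The text data in [1] have $m=16$ and $d=300$.
- **Long cycles.** A small perturbation may reroute a matching along a cycle through many points. Excluding this is a form of the asymptotic essential uniqueness that Aldous proved for independent costs [11]. Here the costs within a row have arbitrary correlations, determined by the cloud.

We make three contributions.

- We prove quantitative essential uniqueness for matching a Gaussian sample to **any** cloud (Theorem 1).
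- We deduce Hölder stability of the sampled embedding, uniformly in the dimension and without additive error (Theorem 2). To our knowledge, no such bound with polylogarithmic dependence on $m$ was known for any positive exponent.
- We prove exact cluster recovery for DDSC$_{\rm LOT}$ and for a version with several references (Theorem 3).

The proof uses leave-one-out dual prices, as in the cavity method. Their tree structure is known [13, 14]. Mordant [15] obtained an exact law for assignment duals from the matrix-tree theorem, and the Dirichlet law in our Lemma 4 appears in Xu [16]. We reprove what we need. The main new ingredients are an inequality along the cycles of an arbitrary permutation (Appendix D) and an estimate on two-component spanning forests that requires only a spectral gap (Appendix C).

**Notations.** A *cloud* is a list $X=(x_1,\dots,x_m)$ of $m\ge2$ points in the closed unit ball of $\mathbb R^d$, with repetitions allowed. It represents the measure $\frac1m\sum_j\delta_{x_j}$. The standard Gaussian measure is $\gamma$. The letters $c,C$ denote positive universal constants that may change between occurrences. For $\nu\in\mathbb R^m$ and $A\subset[m]$, we write $\nu(A)=\sum_{j\in A}\nu_j$.

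## 2. Preliminary Knowledge

### 2.1. Wasserstein Distance and Linear Optimal Transport

For two clouds, $W_k(X,Y)^k=\min_\sigma\frac1m\sum_j|x_j-y_{\sigma(j)}|^k$, where $\sigma$ ranges over permutations.

Let $G=(g_1,\dots,g_m)$ have independent rows with law $\gamma$. An optimal matching $\sigma_X$ from $G$ to $X$ for the quadratic cost maximizes the *score* $\sum_i\langle g_i,x_{\sigma(i)}\rangle$. The embedding used in [1] is $\phi_G(X)=m^{-1/2}(x_{\sigma_X(i)}-g_i)_{i\le m}$, which is almost surely unique. It gives the distance
$$
\mathrm{LOT}_G(X,Y)^2=\|\phi_G(X)-\phi_G(Y)\|_F^2=\frac1m\sum_i|x_{\sigma_X(i)}-y_{\sigma_Y(i)}|^2 .
$$
The right side is the cost of a coupling, so
$$
\mathrm{LOT}_G(X,Y)\ge W_2(X,Y)\quad\text{for every }G. \tag{1}
$$

### 2.2. Prices

We call the reference points *rows* and the indices of $X$ *items*. Given prices $p\in\mathbb R^m$, the *regret* of a row $g$ for item $l$ is
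$$
\operatorname{reg}(g,p,l)=\max_j\big(\langle g,x_j\rangle-p_j\big)-\big(\langle g,x_l\rangle-p_l\big).
$$
The row *demands* $l$ if this regret is zero. The rows that demand $j$ form a polyhedral cell $P_j(p)$, with mass $\rho_j(p)=\gamma(P_j(p))$. Adding a constant to $p$ changes none of these objects.

For a family $S$ of $m-1$ rows, the *cavity price* $p_j(S)$ is minus the largest score of a matching of $S$ onto $[m]\setminus\{j\}$.

### 2.3. Spanning Trees and Forests

Consider a connected graph with edge weights $w_{jl}$, Laplacian $L$ and energy
$$
\mathcal E(f)=f^\top Lf=\sum_{j<l}w_{jl}(f_j-f_l)^2.
$$
The weight $w(F)$ of a forest is the product of its edge weights. Let $Z$ be the total weight of the spanning trees, and let $T$ be the random spanning tree with law $w(\cdot)/Z$. A *cut forest* $(F,A)$ is a spanning forest $F$ with two components, together with the vertex set $A$ of one of them.

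For a nonempty vertex set $R$, the subscript $[R]$ deletes the rows and columns in $R$. Let $\Gamma_R$ be $L_{[R]}^{-1}$, extended by zeros. In subscripts, a subtree stands for its vertex set. We use three standard consequences of the all-minors matrix-tree theorem [17].

- **(F1)** The forests rooted at $R$ (spanning, with one vertex of $R$ in each component) have total weight $\det L_{[R]}$. Hence $\mathbb P(R\subset T)=w(R)\det L_{[R]}/Z$ for a subtree $R$.
- **(F2)** For a subtree $R$, the cut forests with $R\subset F$, $A\cap R=\emptyset$ and $j,l\in A$ have total weight $w(R)\det L_{[R]}\,\Gamma_R(j,l)$.
- **(F3)** In the weighted random forest rooted at $R$, the probability that the root of $b$ lies in $R'\subset R$ is the value at $b$ of the harmonic extension of $\mathbf 1_{R'}$ from $R$.

## 3. Spectral Clustering with Sampled References

### 3.1. Motivation and Problem Formulation

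Following [1], we regard a cluster as a connected family of distributions, which need not lie near any center.

**Definition 1 (Separated clusters).** A partition of clouds $X_1,\dots,X_N$ into groups $C_1,\dots,C_K$, each of size at least two, is *$(\delta,\Delta)$-separated* if:

1. clouds in different groups have $W_2\ge\Delta$;
2. within each group, the graph joining clouds with $W_1\le\delta$ is connected.

The goal is to recover the groups. By (1), LOT never brings two groups closer. What must be shown is that it does not break a group apart.

### 3.2. Algorithm

**Algorithm 1.** *Input:* the clouds, $K$, a number $J$ of references, and either a threshold $\Delta$ or a neighbor count $\tau$.

1. Draw independent Gaussian references $G_1,\dots,G_J$ and compute all $\phi_{G_a}(X_i)$.
2. Set $D_{ij}=\min_a\mathrm{LOT}_{G_a}(X_i,X_j)$.
3. Form the threshold graph $\{D_{ij}<\Delta\}$ or the symmetrized $\tau$-nearest-neighbor graph of $D$, with any positive edge weights.
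4. Run normalized spectral clustering with $K$ clusters on this graph.

With $J=1$ and the $\tau$-nearest-neighbor graph with Gaussian weights, this is DDSC$_{\rm LOT}$ for equally weighted clouds of equal size.

## 4. Theoretical Guarantees

Both guarantees below follow from a statement about a single cloud. Define the deficit of a matching and the mean squared difference of two matchings by
$$
\operatorname{def}(\sigma)=\frac1m\sum_i\langle g_i,x_{\sigma_X(i)}-x_{\sigma(i)}\rangle,\qquad
Q(\sigma,\sigma')=\frac1m\sum_i|x_{\sigma(i)}-x_{\sigma'(i)}|^2 .
$$
Let $\omega=1+\mathbb E\max_j\langle g,x_j\rangle$ with $g\sim\gamma$. Then $1\le\omega\le1+\min(\sqrt d,\sqrt{2\log m})$.

**Theorem 1 (Essential uniqueness for every cloud).** *For every cloud $X$ and every $\eta\in(0,1]$, the nonnegative random variable*
$$
H_\eta=\max_{\sigma,\sigma'}\Big[Q(\sigma,\sigma')-16\,\omega\,\eta^{-3}\big(\operatorname{def}(\sigma)+\operatorname{def}(\sigma')\big)\Big]
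$$
*satisfies $\mathbb EH_\eta\le C\omega\eta$. In particular, for every $\varepsilon>0$,*
$$
\mathbb E\max\{Q(\sigma,\sigma_X):\operatorname{def}(\sigma)\le\varepsilon\}\le C\omega\,\varepsilon^{1/4}.
$$

The competing matching may depend on $G$ in any way. The proof is in Appendices A–D and runs as follows.

A row is independent of the cavity prices of the other rows. At those prices, it therefore rarely has small regret for a distant item. The deficit, however, is the average regret at one common price vector. We move from the first price vector to the second by raising the prices of a shrinking set of items. While this set or its complement is small, the loss of regret is charged to neighboring steps on the cycle of $\sigma$. The rest of the path is described by spanning forests with two large components, and we show that these have small total weight.

### 4.1. Consistency Analysis

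**Theorem 2 (Hölder stability of sampled LOT).** *For all $d\ge1$, $m\ge2$ and all clouds $X,Y$,*
$$
W_2(X,Y)^2\ \le\ \mathbb E\,\mathrm{LOT}_G(X,Y)^2\ \le\ C\min\Big\{(\log m)^{5/8}\,W_1(X,Y)^{1/4},\ d^{5/8}\,W_2(X,Y)^{1/4}\Big\}.
$$
*Moreover, there is a universal $C_0$ such that, whenever $\eta>0$ and $\eta^4\ge\sqrt{\log m}\;W_1(X,Y)$,*
$$
\mathbb P\Big(\mathrm{LOT}_G(X,Y)^2>C_0\,\eta\sqrt{\log m}\Big)\le\exp(-1-m\eta^8). \tag{2}
$$

The first upper bound does not depend on $d$, and the second does not depend on $m$. Neither requires the reference to approximate $\gamma$. The proof is in Appendix E.

### 4.2. Correctness Analysis

For a small universal constant $c_0>0$, put
$$
\delta(\Delta)=\frac{c_0\Delta^8}{(\log m)^{5/2}},\qquad
\beta(\Delta)=\exp\Big[-J\Big(1+\frac{c_0\,m\Delta^{16}}{\log^4m}\Big)\Big].
$$

**Theorem 3 (Correctness of Algorithm 1).** *Suppose the groups are $(\delta(\Delta),\Delta)$-separated.*

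*(a) With the threshold graph, Algorithm 1 recovers the groups exactly with probability at least $1-N\beta(\Delta)$.*

*(b) Suppose that for some $\Delta_0\in(0,\Delta]$ the groups are also $(\delta(\Delta_0),\Delta)$-separated. Suppose every cloud has at least $\tau$ others with $W_1\le\delta(\Delta)$ and at most $\tau$ others with $W_2<\Delta_0$. Then the $\tau$-nearest-neighbor version recovers the groups exactly with probability at least $1-N(\tau+1)\beta(\Delta_0)$.*

In (a), $J=\lceil\log(N/\theta)\rceil$ references give failure probability at most $\theta$, for every $m$ and $d$. A single reference suffices once $m/\log^4m\ge C\Delta^{-16}\log(N/\theta)$. The proof is in Appendix F.

Unequal weights can be handled by rounding. Rounding $m$ weights to multiples of $1/n$ moves a measure by at most $m/n$ in $W_1$ and $\sqrt{2m/n}$ in $W_2$. The theorems then apply to the resulting $n$-point clouds.

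## 5. Examples and Time Cost

### 5.1. Limits of Stability

**Proposition 1.** *(a) For every odd $m\ge3$, there are planar clouds with $W_1=m^{-2}$ and $\mathbb E\,\mathrm{LOT}_G^2\ge cW_1^{1/2}$.*

*(b) For every large $m$, there are clouds in $\mathbb R^{2m}$ with $W_1\le C\sqrt{\log\log m/\log m}$ and $\mathbb E\,\mathrm{LOT}_G^2\ge1$.*

Thus a Hölder loss and a power of $\log m$ are both necessary in the dimension-free bound. The examples are sampled versions of the three-atom construction in [6] and the high-dimensional construction in [8]. They are verified in Appendix G.

### 5.2. Time Cost

Algorithm 1 solves $JN$ assignment problems, each in time $O(m^3+m^2d)$. Forming $D$ takes $O(JN^2md)$ further operations. The exact Wasserstein distance matrix requires $N(N-1)/2$ assignment problems.

## 6. Conclusion

A Gaussian reference with no more points than the data gives a Hölder stable embedding in every dimension, and this suffices for connectivity-based clustering.

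We have not determined the optimal exponents. For the root mean square LOT distance, the best exponent of $W_1$ lies between $1/8$ and $1/4$. In Theorem 1, the scaling law of Aldous and Percus [12] suggests $\varepsilon^{1/3}$ in place of $\varepsilon^{1/4}$. The constants are not optimized. Finally, the hypotheses of Theorem 3 concern the observed clouds, and passing to the populations from which they were sampled is a separate statistical question.

## Appendix A. Proof for Two Estimates on Gaussian Cells

In Appendices A, B and D we assume that $x_1,\dots,x_m$ are linearly independent. The last step of Appendix D removes this assumption.

Let $\mu_{jl}$ be surface measure on $P_j(p)\cap P_l(p)$, multiplied by the Gaussian density and divided by $|x_j-x_l|$. Its total mass $w_{jl}(p)$ is positive. We use these masses as edge weights on $[m]$. The resulting Laplacian is the usual one of semi-discrete transport [18]: the derivative of $p\mapsto\rho(p)$ is $-L$.

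The first lemma belongs to the family of strong concavity estimates for Kantorovich potentials; compare [4, 7].

**Lemma 1 (Spectral gap).** *For all $p,f\in\mathbb R^m$, we have $\operatorname{Var}_{\rho(p)}(f)\le2\mathcal E(f)$.*

*Proof.* Let $j(g)$ be the item demanded by $g$. For a polynomial vector field $\xi$, write $\nabla^*\xi=\langle g,\xi\rangle-\operatorname{div}\xi$. The divergence theorem on each cell gives
$$
\mathbb E\big[f_{j(g)}\nabla^*\xi\big]=\sum_{j<l}(f_l-f_j)\int\langle\xi,x_l-x_j\rangle\,d\mu_{jl}. \tag{3}
$$
Apply (3) with $f_j$ the $a$-th coordinate of $x_j$ and with the field $\xi_a\xi$. Summing over $a$,
$$
\sum_{j<l}\int\langle\xi,x_l-x_j\rangle^2d\mu_{jl}
=\mathbb E\big[\langle x_{j(g)},\xi\rangle\nabla^*\xi-\langle x_{j(g)},(\nabla\xi)\xi\rangle\big]
\le\|\xi\|_2\big(\|\nabla^*\xi\|_2+\|\nabla\xi\|_2\big). \tag{4}
$$
Let $h=\sum_{n\ge1}h_n$ be a centered polynomial, expanded in Hermite components, and take $\xi=\sum_n\nabla h_n/n$. Then $\nabla^*\xi=h$, and
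$$
\|\xi\|_2^2=\sum_n\frac{\|h_n\|_2^2}{n},\qquad\|\nabla\xi\|_2^2=\sum_n\frac{n-1}{n}\|h_n\|_2^2 .
$$
So (4) is at most $2\|h\|_2^2$. Cauchy–Schwarz in (3) gives $(\mathbb E f_{j(g)}h)^2\le2\mathcal E(f)\|h\|_2^2$. Polynomials are dense in $L^2(\gamma)$, which proves the lemma. ∎

Fix $\eta\in(0,1]$ and put $\lambda=\eta/(2\omega)$. Call a row $g$ *fragile at $p$* if it demands some item $j$ and $\operatorname{reg}(g,p,l)<\lambda|x_j-x_l|^2$ for some $l$. Let $\nu_j(p)\le\rho_j(p)$ be the Gaussian mass of the fragile rows in $P_j(p)$.

**Lemma 2 (Few rows are fragile).** *For every $p$, we have $\sum_j\nu_j(p)\le\eta$.*

*Proof.* Put $\tilde p_j=p_j-\lambda|x_j|^2$. If $g\in P_j(\tilde p)$ and $g'=g+2\lambda x_j$, then for every $l$,
$$
\big(\langle g',x_j\rangle-p_j\big)-\big(\langle g',x_l\rangle-p_l\big)=\operatorname{reg}(g,\tilde p,l)+\lambda|x_j-x_l|^2 .
$$
Hence the sets $P_j(\tilde p)+2\lambda x_j$ are disjoint and contain no row that is fragile at $p$. Their total mass is
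$$
\sum_j\int_{P_j(\tilde p)}e^{-2\lambda\langle g,x_j\rangle-2\lambda^2|x_j|^2}d\gamma\ \ge\ 1-2\lambda(\omega-1)-2\lambda^2\ \ge\ 1-\eta.\qquad∎
$$

## Appendix B. Proof for the Law of Cavity Prices

**Lemma 3 (Tree structure).** *Let $S$ consist of $m-1$ rows.*

*(a) An optimal matching of $S$ onto $[m]\setminus\{k\}$ gives every row an item that it demands at $p(S)$. For each item $j\ne k$ one can choose a parent item, demanded by the row matched to $j$, so that following parents always leads to $k$.*

*(b) Suppose each row can be given a pair of items that it demands at $q$, and these pairs form a spanning tree of $[m]$. Then $q=p(S)$ up to a constant.*

*Proof.* A matching that omits $j$ has score at most
$$
\sum_{g\in S}\max_l\big(\langle g,x_l\rangle-q_l\big)+\sum_lq_l-q_j ,
$$
with equality exactly when every row receives an item that it demands at $q$. Call $q$ *balanced* if equality can be attained for every $j$. A balanced $q$ equals $p(S)$ up to a constant.

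For (b), root the tree at any $j$ and give each row the endpoint of its edge farther from $j$. This shows that $q$ is balanced.

For (a), consider the transport problem with mass $1$ on each row and mass $(m-1)/m$ on each item. Take an optimal plan and optimal dual prices $q$. Append a row with all entries $1/m$ to the plan, and decompose the resulting doubly stochastic matrix into permutations. The appended row takes each item in at least one of them. By complementary slackness, $q$ is balanced. This proves the first assertion.

Now name each row after the item it receives in the given matching. Let $\sigma_j$ be an optimal matching that omits $j\neq k$. The sequence $j,\sigma_j(j),\sigma_j^2(j),\dots$ cannot repeat, so it ends at $k$. Each step goes from an item to one demanded by its row. Choose parents along shortest routes of this kind. ∎

Let $dp$ denote Lebesgue measure on prices modulo constants, in the coordinates $p_m=0$. Write $Z(p)$ for the total weight of spanning trees under $w(p)$.

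**Lemma 4 (Law of cavity prices; cf. [15, 16]).** *For $m-1$ independent Gaussian rows $S$, the vector $p(S)$ has density $(m-1)!\,Z(p)$, and $\rho(p(S))$ is uniform on the simplex. In particular, $\kappa=\frac1m\sum_j(m\rho_j)^{-1/3}$ has mean at most $5/2$.*

*Proof.* Assign an edge $\{j_i,l_i\}$ to each row $i$, so that these edges form a spanning tree. Put $z_i=\langle g_i,x_{j_i}-x_{l_i}\rangle$. The equations $p_{j_i}-p_{l_i}=z_i$ determine $p$ modulo constants, and the linear map $z\mapsto p$ has determinant $\pm1$.

For fixed $z$, integrate each $g_i$ over its hyperplane. The event that every row demands both ends of its edge then has density $\prod_iw_{j_il_i}(p)$ with respect to $dp$.

By Lemma 3, at least one of these events occurs, and on each of them $p=p(S)$. Almost surely only one occurs. Otherwise the bipartite graph joining rows to demanded items would contain a cycle, which forces a nontrivial linear form in the rows to vanish. Summing over the trees and their $(m-1)!$ labelings gives the density.

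The smooth map $p\mapsto\rho(p)$ has derivative $-L$, which is negative definite modulo constants. So it is injective, and its Jacobian has absolute value $Z(p)$ by (F1). Thus $\rho(p(S))$ has constant density $(m-1)!$ on its range, and is therefore uniform on the simplex. Each $m\rho_j$ then has density at most $1$, so $\mathbb E(m\rho_j)^{-1/3}\le1+\int_0^1t^{-1/3}dt$. ∎

## Appendix C. Proof for the Forest Estimate

This appendix concerns any connected weighted graph on $[m]$ and any positive probability vector $\rho$ with $\operatorname{Var}_\rho\le2\mathcal E$.

Let $\pi$ be $\rho$ conditioned on $\{j:\rho_j\ge1/(2m)\}$. This set has mass at least $1/2$. Hence
$$
\pi\le2\rho,\qquad\operatorname{Var}_\pi\le4\mathcal E,\qquad\pi_j\ge\tfrac1{2m}\ \text{ whenever }\pi_j>0 .
$$
Put $\Pi=\operatorname{diag}(\pi)$ and $M_R=\Pi^{1/2}\Gamma_R\Pi^{1/2}$, with eigenvalues $\theta_1(R)\ge\dots\ge\theta_m(R)\ge0$. Then $\sum_j\pi_jf_j^2\le\theta_1(R)\mathcal E(f)$ for all $f$ vanishing on $R$.

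Let $b_1,b_2,\dots$ be independent with law $\pi$, and independent of $T$. Let $R_k$ be the smallest subtree of $T$ containing $b_1,\dots,b_k$. This is the tree grown by Wilson's algorithm [19], and identity (6) below is in the spirit of Marchal [20]. For estimates on the capacity of such trees under degree and mixing hypotheses, see [21].

**Lemma 5.** *For $2\le n\le m$, we have $\sum_{k=2}^n\mathbb E\,\theta_1(R_k)\le C\sqrt{mn}$.*

*Proof.* **Eigenvalues.** We have $v^\top\Gamma_Rv=\sup\{2v^\top f-\mathcal E(f):f|_R=0\}$. So every $\theta_i(R)$ is nonincreasing in $R$. For a unit vector $v\perp\sqrt\pi$, we have $(v^\top\Pi^{1/2}f)^2\le\operatorname{Var}_\pi f\le4\mathcal E(f)$, and therefore $v^\top M_Rv\le4$. Thus $\theta_2(R)\le4$.

For $q>0$, let $\Gamma^q_R$ be $(L+q\Pi)_{[R]}^{-1}$, extended by zeros. The resolvent identity gives $\Pi^{1/2}\Gamma_R^q\Pi^{1/2}=M_R(I+qM_R)^{-1}$. Define
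$$
\varphi_q(R)=1-q\,\pi^\top\Gamma^q_R\pi=\sqrt\pi^{\,\top}(I+qM_R)^{-1}\sqrt\pi\in(0,1].
$$
We claim that
$$
\big(1+q\theta_1(R)\big)\varphi_q(R)\le1+4q. \tag{5}
$$
Assume $\theta_1>0$, since otherwise this is clear. Let $v$ be a top unit eigenvector and $a=\langle v,\sqrt\pi\rangle^2$. The function $f=\Gamma_R\Pi^{1/2}v/\theta_1$ satisfies $\Pi^{1/2}f=v$ and $\mathcal E(f)=1/\theta_1$. Hence $1-a=\operatorname{Var}_\pi f\le4/\theta_1$. Since $\varphi_q\le a/(1+q\theta_1)+1-a$, (5) follows.

**A telescoping determinant.** Put
$$
\Theta(R)=\det(I+qM_R)=\frac{\det(L+q\Pi)_{[R]}}{\det L_{[R]}},\qquad\Theta'(R)=\prod_{i\ge2}\big(1+q\theta_i(R)\big).
$$
Condition on $b_1,\dots,b_k$, on $R_k=R$, and on $b_{k+1}=b\notin R$. By (F1), the path in $T$ from $b$ to $R$ equals a given path $P$ with probability $w(P)\det L_{[R\cup P]}/\det L_{[R]}$. So the conditional mean of $\Theta(R_{k+1})$ is
$$
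\Theta(R)\sum_P w(P)\frac{\det(L+q\Pi)_{[R\cup P]}}{\det(L+q\Pi)_{[R]}} .
$$
Add a vertex $*$, joined to each $j$ with weight $q\pi_j$. By (F1), the sum is the probability that $b$ has its root in $R$ in the random forest rooted at $R\cup\{*\}$. By (F3), it equals $1-q(\Gamma_R^q\pi)_b$. For $b\in R$ this expression is $1$, which is also the correct factor. Averaging over $b$,
$$
\mathbb E\big[\Theta(R_{k+1})\mid b_1,\dots,b_k,R_k\big]=\Theta(R_k)\varphi_q(R_k). \tag{6}
$$
Telescoping (6) and applying (5),
$$
\sum_{k\ge2}\mathbb E\big[\Theta(R_k)(1-\varphi_q(R_k))\mid b_1\big]\le\Theta(R_1)\varphi_q(R_1)\le(1+4q)\Theta'(R_1).
$$
Inequality (5) also gives $\Theta\,(1-\varphi_q)\ge q\,\Theta'\,(\theta_1-4)_+$. Therefore
$$
\sum_{k\ge2}\mathbb E\Big[(\theta_1(R_k)-4)_+\frac{\Theta'(R_k)}{\Theta'(R_1)}\Big]\le\frac1q+4. \tag{7}
$$

**The ratio in (7).** For $0\le y\le x\le4$,
$$
\log\frac{1+qx}{1+qy}\le q(x-y)\le25q\Big(\frac x{1+x}-\frac y{1+y}\Big).
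$$
Let $R\supset R_1$. Apply this to $x=\theta_i(R_1)$ and $y=\theta_i(R)$ for $i\ge2$, and add the nonnegative term $i=1$ on the right. The right side becomes a difference of traces:
$$
\log\frac{\Theta'(R_1)}{\Theta'(R)}\le25q\sum_j\pi_j\big(\Gamma^1_{R_1}-\Gamma^1_R\big)(j,j).
$$
By the maximum principle, $\Gamma^1_{R_1}\ge\Gamma^1_R\ge0$ entrywise and $\Gamma^1_{R_1}\pi\le1$. So the $j$-th summand is at most $1-(\Gamma^1_R\pi)_j$. It vanishes unless $\pi_j\ge1/(2m)$. The sum is thus at most $2m\varphi_1(R)$, and (5) with $q=1$ yields
$$
\log\frac{\Theta'(R_1)}{\Theta'(R)}\le\frac{250\,mq}{1+\theta_1(R)} .
$$
Take $z=\sqrt{m/n}$ and $q=z/(250m)$. When $\theta_1(R_k)\ge z$, the ratio in (7) is at least $1/e$. Hence
$$
\sum_{k=2}^n\mathbb E\,\theta_1(R_k)\le n(z+4)+e\,(250m/z+4)\le C\sqrt{mn}.\qquad∎
$$

**Lemma 6 (Forests with two large components).** *Let $0\le\nu\le\rho$ with $\nu([m])\le\eta\le1$, and let $\kappa=\frac1m\sum_j(m\rho_j)^{-1/3}$. For every integer $s\ge1$,*
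$$
\Lambda:=\sum_{(F,A):\ s\le|A|\le m-s}\frac{w(F)}Z\,\nu(A)\rho(A^c)\ \le\ C\kappa\,m\Big(\frac1s+\frac\eta{\sqrt s}\Big).
$$

*Proof.* We may assume $s\le m/2$. All norms in this proof are taken with respect to $\rho$.

**A bound on $y=\Gamma_R\nu$.** The function $y$ is nonnegative, vanishes on $R$, and solves $Ly=\nu$ off $R$. Write $\theta=\theta_1(R)$ and $\bar y=\rho^\top y$. Since $|\pi^\top y-\bar y|^2\le2\operatorname{Var}_\rho y\le4\mathcal E(y)$, we have
$$
\bar y\le(\sqrt\theta+2)\sqrt{\mathcal E(y)} .
$$
Cauchy–Schwarz and $\nu\le\rho$ give
$$
\mathcal E(y)=\nu^\top y\le\eta\bar y+\sqrt{2\eta\,\mathcal E(y)} .
$$
Together these give $\sqrt{\mathcal E(y)}\le\eta(\sqrt\theta+2)+\sqrt{2\eta}$, and so $\bar y\le C(1+\eta\theta)$. Also $\operatorname{Var}_\rho y\le2\nu^\top y\le2\bar y$, so $\|y\|_2\le\bar y+1$.

The inequality $(a^2-b^2)^2\le\frac43(a-b)(a^3-b^3)$ gives $\mathcal E(y^2)\le\frac43\nu^\top y^3\le\frac43\|y\|_4^3$. The spectral gap, applied to $y^2$, then gives $\|y\|_4^4\le\|y\|_2^4+\frac83\|y\|_4^3$. Hence $\|y\|_4\le\|y\|_2+\frac83$.

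Let $u$ be the uniform probability vector. Hölder's inequality gives $u^\top y\le\kappa^{3/4}\|y\|_4$, and Jensen's inequality gives $\kappa\ge1$. We conclude that
$$
\pi^\top\Gamma_R\nu+u^\top\Gamma_R\nu\le C\kappa\big(1+\eta\,\theta_1(R)\big). \tag{8}
$$

**Summing over forests.** Define
$$
\Lambda'(\nu)=\sum_{(F,A):\ \pi(A)\le1/2,\ |A|\ge s}\frac{w(F)}Z\,\nu(A).
$$
One of $A,A^c$ has $\pi$-mass at most $1/2$, so $\Lambda\le\Lambda'(\nu)+\Lambda'(\eta\rho)$. The vector $\eta\rho$ satisfies the same hypotheses as $\nu$. It therefore suffices to bound $\Lambda'(\nu)$.

For fixed $b_1,\dots,b_k$, group the cut forests with $b_1,\dots,b_k\notin A$ by the subtree that these vertices span. Apply (F1) and (F2), and then average over the $b_i$. For every vector $v$, this gives
$$
\sum_{(F,A)}\frac{w(F)}Z\,\pi(A^c)^k\,v(A)\,\nu(A)=\mathbb E\,v^\top\Gamma_{R_k}\nu. \tag{9}
$$
Let $n=\lceil m/s\rceil\in[2,m]$. If $\pi(A)\le1/2$ and $|A|\ge s$, then $n\,u(A)\ge1$, and
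$$
\frac14\le\pi(A^c)^2\le\sum_{k=2}^{n-1}\pi(A^c)^k\pi(A)+n\,\pi(A^c)^n\,u(A).
$$
Combining this with (9) and (8),
$$
\Lambda'(\nu)\le C\kappa\Big(n+\eta\sum_{k=2}^{n-1}\mathbb E\theta_1(R_k)+\eta\,n\,\mathbb E\theta_1(R_n)\Big).
$$
By monotonicity, $n\theta_1(R_n)\le2\sum_{k=2}^n\theta_1(R_k)$. Lemma 5 now gives $\Lambda'(\nu)\le C\kappa(n+\eta\sqrt{mn})$, and $n\le2m/s$. ∎

## Appendix D. Proof for Theorem 1

Keep $\lambda=\eta/(2\omega)$ and put $s=\lceil\eta^{-2}\rceil$. Let $p^k$ be the cavity prices of the rows other than $g_k$.

By the definition of $p^k$, row $k$ demands $\sigma_X(k)$ at $p^k$. By Lemma 3(a), every other row $i$ demands $\sigma_X(i)$ at $p^k$. In the deterministic Steps 1 and 2, we number the items so that $\sigma_X$ is the identity.

Fix a row $r$. For $k\ne r$ and $t\in\mathbb R$, define
$$
f=p^r-p^k,\qquad p(t)=\min(p^r,\ p^k+t),\qquad A_t=\{j:f_j>t\},
$$
where the minimum is coordinatewise. Thus $p(t)=p^k+t$ on $A_t$, and $p(t)=p^r$ elsewhere. Row $i$ demands item $i$ at both $p^r$ and $p^k+t$, and hence at $p(t)$. For all $i,l$,
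$$
\operatorname{reg}(g_i,p^k,l)-\operatorname{reg}(g_i,p^r,l)=f_i-f_l. \tag{10}
$$
Set $I_r=0$ and, for $k\ne r$,
$$
I_k=\int_{\mathbb R}\mathbf 1\{s\le|A_t|\le m-s,\ \ g_k\text{ is fragile at }p(t)\}\,dt .
$$

**Step 1: an inequality along cycles.** Let $\sigma$ be any permutation, and put $\alpha_i=\operatorname{reg}(g_i,p^r,\sigma(i))\ge0$. The prices cancel in the sum, so $\sum_i\alpha_i=m\operatorname{def}(\sigma)$. We claim that for every $k$,
$$
\lambda|x_k-x_{\sigma(k)}|^2\le4\lambda\,\mathbf 1\{g_k\text{ is fragile at }p^k\}+\sum_{|i|<s}\alpha_{\sigma^i(k)}+I_k. \tag{11}
$$

Call the left side $B$. Since $B\le4\lambda$, we may assume that $g_k$ is not fragile at $p^k$. Then $B\le\operatorname{reg}(g_k,p^k,\sigma(k))$, which settles the case $k=r$.

Suppose the cycle of $\sigma$ through $k$ has length at most $s$. By (10), the regrets $\operatorname{reg}(g_i,\cdot,\sigma(i))$ have the same sum over this cycle at $p^k$ as at $p^r$. They are nonnegative, so (11) holds.

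Suppose the cycle is longer than $s$, and put $\alpha^\pm=\sum_{i=1}^{s-1}\alpha_{\sigma^{\pm i}(k)}$. By (10), $f_{\sigma(i)}\le f_i+\alpha_i$ for all $i$. Therefore:

- $f\ge f_k-\alpha^-$ at the $s$ distinct items $k,\sigma^{-1}(k),\dots,\sigma^{-(s-1)}(k)$;
- $f\le f_{\sigma(k)}+\alpha^+$ at the $s$ distinct items $\sigma(k),\dots,\sigma^s(k)$.

Equation (10) also gives $B\le\alpha_k+f_k-f_{\sigma(k)}$. Take any $t$ with
$$
f_k+\alpha_k+\alpha^+-B<t<f_k-\alpha^- .
$$
Then $t>f_{\sigma(k)}+\alpha^+$. So $A_t$ contains the first list of items and misses the second, and $s\le|A_t|\le m-s$. Moreover,
$$
\operatorname{reg}(g_k,p(t),\sigma(k))=\alpha_k+f_k-t<B,
$$
so $g_k$ is fragile at $p(t)$. Hence $I_k\ge B-\alpha_k-\alpha^+-\alpha^-$, which is (11).

**Step 2: the forest at $p(t)$.** Use Lemma 3(a) to choose parents at $p^k$, leading to $k$, and parents at $p^r$, leading to $r$. By (10), $f$ does not decrease along the first kind of parent step and does not increase along the second. In particular, $f$ is largest at $k$ and smallest at $r$.

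Suppose $A_t$ is nonempty and proper. Then $k\in A_t$ and $r\notin A_t$. Join each $i\in A_t\setminus\{k\}$ to its $p^k$-parent, which lies in $A_t$. Join each $i\in A_t^c\setminus\{r\}$ to its $p^r$-parent, which lies in $A_t^c$.

This gives a cut forest $(F,A_t)$ whose edges are labeled by the rows other than $k,r$. At the prices $p=p(t)$, with $A=A_t$, the following holds:

> **(∗)** Each row other than $k,r$ demands both ends of its edge. Row $k$ is fragile and demands an item of $A$. Row $r$ demands an item of $A^c$.

Here the fragility of row $k$ holds for those $t$ counted in $I_k$, and the other assertions hold for all such $t$.

Each set $A$ occurs as $A_t$ for at most one interval of $t$. On that interval the labeled forest is constant, and $p(t)$ moves with velocity $\mathbf 1_A$.

**Step 3: the mean of $I_k$.** Return to the original numbering of the items. Fix a labeled cut forest $(F,A)$, and define $z_i$ for its $m-2$ edges as in Lemma 4. Modulo constants, the solutions of $p_{j_i}-p_{l_i}=z_i$ form a line $q_F(z)+t\mathbf 1_A$, with $q_F$ linear. By Step 2,
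$$
I_k\le\sum_{\substack{(F,A)\text{ labeled}\\ s\le|A|\le m-s}}\ \int_{\mathbb R}\mathbf 1\{(*)\text{ holds at }q_F(z)+t\mathbf 1_A\}\,dt .
$$
The map $(z,t)\mapsto p$ has determinant $\pm1$, because one edge across the cut completes $F$ to a spanning tree.

The line does not depend on $g_k$ or $g_r$. Integrating these two rows gives the factor $\nu(A)\rho(A^c)$, evaluated at $p$. Integrating the other rows over their hyperplanes gives $w(F)$, as in Lemma 4. Each forest has $(m-2)!$ labelings, so
$$
\mathbb EI_k\le(m-2)!\int Z(p)\Lambda(p)\,dp=\frac{\mathbb E\,\Lambda(p(S))}{m-1},
$$
where $\Lambda(p)$ is the sum in Lemma 6 for $w(p)$, $\rho(p)$ and $\nu(p)$. Lemmas 1 and 2 verify the hypotheses of Lemma 6 at every $p$. With Lemma 4 we obtain
$$
\mathbb EI_k\le C\Big(\frac1s+\frac\eta{\sqrt s}\Big)\le C\eta^2. \tag{12}
$$

**Step 4: conclusion.** Sum (11) over $k$ and divide by $\lambda m$. Each $\alpha_i$ is counted $2s-1\le4\eta^{-2}$ times. Thus, for all $\sigma$ simultaneously,
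$$
Q(\sigma,\sigma_X)\le\Xi+8\omega\eta^{-3}\operatorname{def}(\sigma),\qquad
\Xi=\frac1m\sum_k\Big(4\cdot\mathbf 1\{g_k\text{ is fragile at }p^k\}+\frac{I_k}\lambda\Big).
$$
The variable $\Xi$ does not depend on $\sigma$. Since $g_k$ is independent of $p^k$, Lemma 2 and (12) give $\mathbb E\Xi\le C\omega\eta$. As $Q(\sigma,\sigma')\le2Q(\sigma,\sigma_X)+2Q(\sigma',\sigma_X)$, we have $H_\eta\le2\Xi$.

For an arbitrary cloud, apply this to the linearly independent unit-ball points $(\sqrt{1-a^2}\,x_j,\ a\,e_j)\in\mathbb R^{d+m}$, and let $a\downarrow0$. Both $\omega$ and $H_\eta$ are continuous in the cloud, and $0\le H_\eta\le4$. Dominated convergence gives the first assertion. For the second, take $\eta=\varepsilon^{1/4}$ if $\varepsilon\le1$, and use $Q\le4$ otherwise. ∎

## Appendix E. Proof for Theorem 2

The lower bound is (1). Since $\mathrm{LOT}_G^2\le4$, we need only consider $\eta\le1$.

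Order $Y$ so that the vectors $v_j=y_j-x_j$ satisfy $\frac1m\sum_j|v_j|=W_1$. The optimality of $\sigma_Y$ for $Y$ bounds its deficit for $X$:
$$
\operatorname{def}(\sigma_Y)\le U:=\frac1m\max_{\sigma,\sigma'}\sum_i\langle g_i,v_{\sigma(i)}-v_{\sigma'(i)}\rangle .
$$
Also,
$$
\mathbb EU\le\frac2m\sum_j\mathbb E\max_i\langle g_i,v_j\rangle\le2\sqrt{2\log m}\;W_1\le3\eta^4 .
$$
By the triangle inequality and the definition of $H_\eta$,
$$
\mathrm{LOT}_G(X,Y)^2\le\frac2m\sum_j|v_j|^2+2Q(\sigma_X,\sigma_Y)\le\Phi:=\frac2m\sum_j|v_j|^2+2H_\eta+32\,\omega\eta^{-3}U .
$$
The first term is at most $4W_1$, so Theorem 1 gives $\mathbb E\Phi\le C\omega\eta$. Taking $\eta^4=\sqrt{\log m}\,W_1$ and using $\omega\le3\sqrt{\log m}$ proves the first upper bound.

For the second, order $Y$ optimally for $W_2$. The first term of $\Phi$ is then $2W_2^2$, and Cauchy–Schwarz gives $\mathbb EU\le2\sqrt d\,W_2$. Take $\eta^4=\sqrt d\,W_2$ and use $\omega\le2\sqrt d$.

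For (2), return to the first ordering. As a function of $G$, each $\operatorname{def}(\sigma)$ is $2/\sqrt m$-Lipschitz and $U$ is $4/\sqrt m$-Lipschitz. So $\Phi$ is $256\,\omega\eta^{-3}/\sqrt m$-Lipschitz. Gaussian concentration gives
$$
\mathbb P(\Phi>\mathbb E\Phi+512\,\omega\eta)\le e^{-2m\eta^8},
$$
and Markov's inequality gives $\mathbb P(\Phi>e^2\,\mathbb E\Phi)\le e^{-2}$. For $C_0$ large, the probability in (2) is at most both bounds, hence at most their geometric mean. ∎

## Appendix F. Proof for Theorem 3

Apply (2) with $\eta=\Delta^2/(2C_0\sqrt{\log m})$ to each of the $J$ independent references. If $c_0$ is small enough, then
$$
W_1(X_i,X_j)\le\delta(\Delta)\quad\Longrightarrow\quad\mathbb P(D_{ij}\ge\Delta)\le\beta(\Delta).
$$
By (1), clouds in different groups always have $D_{ij}\ge\Delta$.

(a) In each group, fix a spanning tree whose edges have $W_1\le\delta(\Delta)$. With probability at least $1-N\beta(\Delta)$, all these edges lie in the threshold graph. Its components are then exactly the groups.

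(b) Fix spanning trees whose edges have $W_1\le\delta(\Delta_0)$. For each cloud, also fix $\tau$ others with $W_1\le\delta(\Delta)$. With the stated probability, all pairs of the first kind have $D<\Delta_0$ and all pairs of the second kind have $D<\Delta$.

The $\tau$ nearest neighbors of each cloud then have $D<\Delta$, so they lie in its group. Let $\{i,j\}$ be a tree edge. By (1), every $l\ne i$ with $D_{il}\le D_{ij}$ has $W_2(X_i,X_l)<\Delta_0$. There are at most $\tau$ such indices, including $j$, so the edge is retained. Again the components are the groups.

When the graph has exactly $K$ components, the row-normalized spectral embedding is constant on each component and takes $K$ orthonormal values [22]. The optimal $K$-means partition therefore consists of the components. ∎

## Appendix G. Proof for Proposition 1

(a) Write $m=2a+1$. Let $X$ contain the origin and $a$ copies each of $e_1$ and $-e_1$. Obtain $Y$ by moving the origin to $e_2/m$. Then $W_1=m^{-2}$.

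Let $g,g'$ be the rows of ranks $a+1$ and $a+2$ in the first coordinate. For $X$, they are matched to $0$ and $e_1$. For $Y$, exchanging their items improves the score when
$$
\langle g'-g,e_2\rangle>m\langle g'-g,e_1\rangle .
$$
The middle spacing of a Gaussian sample is at most $C/m$ with probability at least $1/2$. The second coordinates are independent of the first. So this event has probability at least $c$. On it, some row is matched to points at distance at least $1$ in the two problems, and $\mathrm{LOT}_G^2\ge1/m$.

(b) Take $x_j=e_j$ and $y_j=\cos\vartheta\,e_j+\sin\vartheta\,e_{m+j}$, so that $W_1\le\vartheta$. Put $h=\sqrt{2\log m}$. The maximum $M_k$ of $k$ independent standard Gaussians satisfies the standard estimates
$$
\mathbb E(M_m-h)_+\le\frac1h,\qquad \mathbb EM_k\ge\sqrt{2\log k}-\frac{C\log\log k}{\sqrt{\log k}}\quad(k\ge3).
$$
By the second estimate and greedy matching, each of the two optimal scores has mean at least $h-C(\log\log m)/h$ per row.

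The vectors $x_j+y_j$ are orthogonal, with norm $2\cos(\vartheta/2)$. So the two scores of row $i$ sum to at most
$$
2h-\big(2-2\cos(\vartheta/2)\big)h\,\mathbf 1\{\sigma_X(i)=\sigma_Y(i)\},
$$
plus an error of mean at most $4/h$. Comparing the two bounds, the expected fraction of rows with $\sigma_X(i)=\sigma_Y(i)$ is at most $C\log\log m/(\vartheta^2\log m)$. This is at most $1/2$ when $\vartheta$ is a large constant multiple of $\sqrt{\log\log m/\log m}$. Every other row contributes $2/m$ to $\mathrm{LOT}_G^2$. ∎
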